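# Random Exploration in High-Dimensional Bayesian Optimization: $\sqrt{dT}$ Regret and a Separation from All Deterministic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise-free Bayesian optimization of an RKHS function in dimension $d$, with a lengthscale comparable to the diameter of the domain. In this regime, random exploration is superpolynomially more efficient than every deterministic strategy. For the squared exponential kernel, $n$ random function values determine the objective to uniform error $O(\sqrt{d/n})$, and the resulting algorithm has cumulative regret $O(\sqrt{dT})$. On the ball and the cube, this rate is minimax optimal up to logarithms at every polynomial horizon $T\ge d^4$, while every deterministic algorithm has regret $\Omega(T)$. For every nonconstant radial kernel, sublinear regret is attainable exactly when $T/d\to\infty$. Without randomization, it is attainable exactly when $\log T/\log d\to\infty$. For Matérn kernels we also determine the order of the logarithm of the query complexity. The upper bounds come from correlated random queries that cancel the low-degree part of the objective without learning it.

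## 1 Introduction

### 1.1 GP-based Bayesian Optimization in High Dimension

A learner wants to maximize an unknown function $f$ on $\mathcal X\subset\mathbb R^d$. The function has bounded norm in the reproducing kernel Hilbert space (RKHS) of a known kernel. The learner chooses points $x_1,x_2,\dots$, observes each $f(x_t)$ exactly, and incurs the cumulative regret
$$R(T)=\sum_{t=1}^T\Big[\max_{\mathcal X}f-f(x_t)\Big].$$

In fixed dimension, this problem is now well understood. Salgia, Vakili and Zhao (2024) showed that independent random samples predict as well as maximum posterior variance (MPV) sampling. They used this to obtain the regret rates conjectured by Vakili (2022). Later work obtained the same rates with deterministic rules such as GP-UCB. In this theory, randomness saves computation but not queries.

These guarantees have constants that grow rapidly with $d$, and they say nothing when the budget is polynomial in $d$. Such budgets are the ones available in high-dimensional applications. There, Gaussian process (GP) methods are commonly run on $[0,1]^d$ with a lengthscale proportional to $\sqrt d$ (Hvarfner, Hellsten and Nardi, 2024). We ask how many queries are needed under this scaling, with no assumption of additivity or sparsity.

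### 1.2 Main Results

The answer depends on whether the learner may randomize. The table gives the minimax rates on the ball and the cube. Here $a\ge4$ is any fixed number, and the last row assumes that $d$ exceeds a fixed power of $1/\varepsilon$.

| | Randomized | Deterministic |
|---|---|---|
| Squared exponential: regret for $d^4\le T\le d^a$ | $\tilde\Theta(\sqrt{dT})$ | $\Theta(T)$ |
| Any nonconstant radial kernel: regret is $o(T)$ iff | $T/d\to\infty$ | $\log T/\log d\to\infty$ |
| Matérn-$\nu$: log of the number of queries for accuracy $\varepsilon$ | $\Theta(\varepsilon^{-2/\nu}+\log d)$ | $\Theta(\varepsilon^{-2/\nu}\log d)$ |

At any fixed accuracy, global optimization therefore takes $O(d)$ function values, the order of a single finite-difference gradient. A deterministic algorithm needs a power of $d$ that grows without bound as the accuracy improves. This includes GP-UCB, expected improvement and MPV, started from any fixed initial design.

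The main step is a prediction result. With $O(d)$ non-adaptive random queries, we recover $f$ to any fixed accuracy uniformly on $\mathcal X$. A posterior variance bound cannot show this, because the maximal posterior variance stays bounded away from zero for every design of polynomial size.

The mechanism is as follows. At a random point, the degree-$p$ part of $f$ has size about $d^{-p/2}$, so lower degrees hide it. Learning those lower degrees well enough to subtract them would take about $d^{p-1}$ queries. Instead, we query a few points on a random ellipse or a random subcube, and take a Fourier coefficient that cancels them exactly. What remains gives a Monte Carlo estimate of the degree-$p$ part at every point of the domain, with a moment bound independent of $d$.

For the squared exponential kernel on the ball, we also find an $\varepsilon$-optimal point in $O_\varepsilon(d^2)$ arithmetic operations.

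### 1.3 Related Work

In fixed dimension, Bull (2011) determined the noise-free minimax simple regret for Matérn kernels. The cumulative regret bounds of Salgia et al. (2024) were followed by sharper ones from Iwazaki (2025) and Liu (2026). Under noise, Ma and Scarlett (2026) show that the information gain determines the minimax regret up to logarithms in great generality. None of these results gives sublinear regret at horizons polynomial in $d$. Kernel regression faces a related barrier: with about $d^p$ independent samples, it fits only polynomials of degree $p$ (Ghorbani et al., 2021).

The closest predecessor of our prediction bound is Kunsch (2018), building on Mathé (1991). He shows that randomization can break the curse of dimensionality for uniform approximation in Hilbert spaces. His algorithm evaluates arbitrary Gaussian linear functionals of $f$, which a black-box optimizer cannot observe. Ours uses only function values. Krieg (2026) studies optimization from function values over general convex symmetric classes and shows that the gain from randomization can be large. Our results concern the standard kernels and domains. Gains from random queries are also known for low-rank polynomial bandits (Huang et al., 2021) and for $L_2$-learning of bounded low-degree functions (Eskenazis and Ivanisvili, 2022).

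Several of our tools are borrowed:

- The estimators combine the reproducing formula of Bargmann (1961) with the median of means (Nemirovski and Yudin, 1983; Bubeck et al., 2013). Robustly estimating many linear functionals from shared random measurements also underlies classical shadows (Huang, Kueng and Preskill, 2020) and RIPS (Camilleri et al., 2021).
- Our random subcubes are the hashing embeddings of Nayebi et al. (2019).
- The deterministic bounds adapt standard averaging and determinant arguments (Osipenko and Parfenov, 1995; DeVore et al., 2013).
- The randomized lower bounds use spiked tensors as hard instances, with a variant of the conditioned second moment method (Perry et al., 2020). For adaptive query bounds in spiked models, see Simchowitz et al. (2018) and arXiv:2612.43030. We prove the version we need.

## 2 Problem Statement

### 2.1 Radial Kernels and their RKHS

A *radial kernel* has the form
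$$k(x,y)=\int_{[0,\infty)}e^{-s\|x-y\|^2/2}\,\mu(ds),$$
where $\mu\ne\delta_0$ is a probability measure that does not depend on $d$. By Schoenberg (1938), these are all the continuous, nonconstant, normalized functions of distance that are positive definite in every dimension.

The squared exponential (SE) kernel with lengthscale $\ell$ has $\mu=\delta_{1/\ell^2}$. For the Matérn-$\nu$ kernel, $\mu$ is the law of $\nu/(\ell^2G)$ with $G\sim\mathrm{Gamma}(\nu,1)$. We write $\|f\|$ for the RKHS norm, and extend functions from $\mathcal X$ to $\mathbb R^d$ without changing it.

Write $x=r\bar x$ with $\|\bar x\|=1$, and define $h_p(r)\in L_2(\mu)$ by $h_p(r)(s)=e^{-sr^2/2}(sr^2)^{p/2}/\sqrt{p!}$. Expanding the exponential gives
$$k(r\bar x,r'\bar y)=\sum_{p\ge0}\langle h_p(r),h_p(r')\rangle\,\langle\bar x,\bar y\rangle^p.\tag{1}$$
Put $a_p(r)=\|h_p(r)\|^2$, $a_p=a_p(1)>0$ and $\tau_P=\sum_{p\ge P}a_p$. The sequence $(a_p(r))_p$ is a mixture of Poisson laws with means $sr^2$. Hence, for $r\le1$ and $S>0$,
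$$\sum_{p\ge P}a_p(r)\le\tau_P\le\mu((S,\infty))+e^{2S-P}.\tag{2}$$

Let $\omega_p(r)=\langle h_p(r),h_p(1)\rangle/\sqrt{a_p}$, so that $\omega_p(1)=\sqrt{a_p}$ and $\omega_p(r)^2\le a_p(r)$. For $P\ge1$ and tensors $A_p$, the feature map in (1) shows that the function
$$f(x)=\sum_{p\ge P}\omega_p(\|x\|)\langle A_p,\bar x^{\otimes p}\rangle\tag{3}$$
satisfies $\|f\|^2\le\sum_p\|A_p\|^2$. On the unit ball it also satisfies $f(x)^2\le\tau_P\sum_p\langle A_p,\bar x^{\otimes p}\rangle^2$.

For the Matérn kernel, $\mu$ has density of order $s^{-1-\nu}$ on $[1,\infty)$. Integrating over $s\in[p,2p+2]$, and using (2) with $S=P/4$, gives
$$a_p\ge cp^{-1-\nu},\qquad\tau_P\asymp P^{-\nu}.\tag{4}$$

### 2.2 Problem Formulation

We assume $\|f\|\le1$ throughout. The two *standard domains* are the unit ball and the inscribed cube $[-d^{-1/2},d^{-1/2}]^d$. Lengthscale $\ell$ on this cube is equivalent to lengthscale $\ell\sqrt d/2$ on $[0,1]^d$.

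Let $R^{\rm ran}(T,d)$ be the infimum of $\sup_{\|f\|\le1}\mathbb E R(T)$ over adaptive randomized algorithms. The *simple regret* is $\max f-\max_{t\le T}f(x_t)$. Let $N^{\rm ran}(\varepsilon,d)$ be the least $T$ for which some algorithm has worst-case expected simple regret at most $\varepsilon$. Define $R^{\rm det}$ and $N^{\rm det}$ in the same way for deterministic algorithms.

The positive constants $c,C$ may change from line to line and never depend on $d$, $T$, $n$ or $\varepsilon$.

### 2.3 Preliminaries on Posterior Variance and Robust Means

Given $n$ design points, the noise-free GP posterior standard deviation is
$$\sigma_n(x)=\max\{f(x):\|f\|\le1,\ f\text{ vanishes on the design}\}.$$
It equals the distance from $k(\cdot,x)$ to the span of the kernel sections at the design. The posterior mean is within $\sigma_n(x)$ of $f(x)$.

Our estimators use the following standard bound instead.

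**Lemma 2.1.** *Let $W$ be a real random function on a finite set $Z$, with $\|W(z)\|_{L_\gamma}\le M$ for all $z$ and some $\gamma\in(1,2]$. Take $\kappa=\lceil2\log|Z|\rceil+4$ blocks of $b$ independent copies of $W$. Let $\hat W(z)$ be the median of the block averages. Then*
$$\mathbb E\max_{z\in Z}|\hat W(z)-\mathbb EW(z)|\le44Mb^{1/\gamma-1}.$$

## 3 The Predictive Performance of Correlated Random Exploration

All constants in this section are universal. We first record what a posterior variance bound can achieve.

**Theorem 3.1.** *Let $k$ be radial and let $\mathcal X$ be a standard domain with $d\ge2$.*

1. *If $P\ge1$, $d\ge P^2$ and $n\le\frac12\binom dP$, then every design of $n$ points has $\sup_{\mathcal X}\sigma_n\ge\frac12\sqrt{\tau_P}$.*
2. *Let $\varepsilon\in(0,1/2)$ and $S\ge1$ satisfy $\mu((S,\infty))\le\varepsilon^2$. Then some design of at most $d^{C(S+\log(1/\varepsilon))}$ points has $\sup_{\mathcal X}\sigma_n\le C\varepsilon$.*

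So every design of polynomial size misses some function. The next two theorems show that a suitable random design is unlikely to miss any given function.

**Theorem 3.2.** *Let $k$ be the SE kernel, let $\mathcal X$ have diameter at most $\Delta\ell$, and let $U\subset\mathcal X$ be any ball of positive radius. For every $n\ge1$, there are a non-adaptive random design of at most $n$ points in $U$ and a continuous estimator $\hat f$ such that*
$$\sup_{\|f\|\le1}\mathbb E\sup_{x\in\mathcal X}|\hat f(x)-f(x)|\le Ce^{C\Delta^2}\sqrt{d/n}.$$

**Theorem 3.3.** *Let $k$ be radial, and let $\varepsilon\in(0,1/2)$ and $S\ge1$ satisfy $\mu((S,\infty))\le\varepsilon^2$. Let $\mathcal X$ be the ball with $d\ge3$, or the cube with $d\ge(S/\varepsilon)^C$. There are a non-adaptive random design of at most $d\,e^{CS}\varepsilon^{-C}$ points in $\mathcal X$ and an estimator $\hat f$ such that*
$$\sup_{\|f\|\le1}\mathbb E\sup_{x\in\mathcal X}|\hat f(x)-f(x)|\le C\varepsilon.$$

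Theorem 3.2 uses analyticity to confine the queries to a small ball. Theorem 3.3 shows that the linear dependence on $d$ does not require analyticity, or even differentiability.

We outline the proofs here and give them in full in Appendix A. Both theorems reduce to constructing one statistic whose moments do not depend on $d$.

**Lemma 3.4.** *Let $k$ be the SE kernel with $\ell=1$, and let $g_p$ be the homogeneous part of degree $p\ge1$ of $g(x)=e^{\|x\|^2/2}f(x)$. For any $n\ge1$, there are $2p+1$ random queries in any prescribed neighborhood of the origin that yield, for all unit vectors $z$, statistics $W_p(z)$ with*
$$|\mathbb EW_p(z)-g_p(z)|\le\frac1{n\sqrt{p!}},\qquad\|W_p(z)\|_{L_2}\le\frac{2^{p+1}}{\sqrt{p!}}.$$

**Lemma 3.5.** *In the setting of Theorem 3.3, put $P=\lceil2S+2\log(1/\varepsilon)\rceil$ and $J=\lceil\sqrt S/\varepsilon\rceil$, and fix $r\in[1/J,1]$. There are at most $2^{P+1}$ random queries in $\mathcal X$ that yield, for all $x\in\mathcal X$ of norm $r$, statistics $W(x)$ with*
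$$|\mathbb EW(x)-f(x)|\le C\varepsilon,\qquad\|W(x)\|_{L_{3/2}}\le5^{P+1}.$$

The queries do not depend on the target point, so the same data serve a whole net. Such a net has logarithmic size of order $d$. Lemma 2.1 then needs order $d$ blocks, and this is the only place where $d$ enters the query count.

## 4 The CORE Algorithm

We now turn these designs into an optimizer, COrrelated Random Exploration (CORE).

### 4.1 CORE with the Squared Exponential Kernel

Like the algorithm of Salgia et al. (2024), CORE runs in doubling epochs and samples from a shrinking region. Its estimate remains valid on the whole domain, so the region need not contain a maximizer.

> **Algorithm 1.** Choose an interior point $c_1$ of $\mathcal X$. For $j=1,2,\dots$:
> 1. Set $n_j=2^j$. Choose a ball $U_j\subset\mathcal X$ centered at $c_j$, of radius at most $\ell/n_j$.
> 2. Query the design of Theorem 3.2 in $U_j$ with budget $n_j$, and form $\hat f_j$. Spend any unused budget at $c_j$.
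> 3. Choose an interior point $c_{j+1}$ with $\hat f_j(c_{j+1})\ge\sup_{\mathcal X}\hat f_j-1/n_j$.

### 4.2 CORE with a General Radial Kernel

Given a target accuracy, CORE queries the design of Theorem 3.3 once. It then plays a maximizer of $\hat f$ in all remaining rounds.

### 4.3 Performance Analysis

**Theorem 4.1.** *Let $k$ be the SE kernel.*

1. *Let $\mathcal X$ be compact, equal to the closure of its interior, and of diameter at most $\Delta\ell$. For all $d$ and $T$, Algorithm 1 satisfies $\mathbb ER(T)\le Ce^{C\Delta^2}\sqrt{dT}$ with a universal $C$.*
2. *Let $\mathcal X$ be a standard domain and fix $a\ge4$. There are $c,d_0$, depending only on $a$ and $\ell$, such that for $d\ge d_0$,*
$$R^{\rm ran}(T,d)\ge\frac{c\sqrt{dT}}{(\log d)^a}\quad(d^4\le T\le d^a),\qquad R^{\rm det}(T,d)\ge cT\quad(T\le d^a).$$

**Theorem 4.2.** *Fix a radial kernel and one of the standard domains. For any sequence of horizons $T=T_d$, as $d\to\infty$,*
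$$R^{\rm ran}(T,d)=o(T)\iff\frac Td\to\infty,\qquad R^{\rm det}(T,d)=o(T)\iff\frac{\log T}{\log d}\to\infty.$$

**Theorem 4.3.** *Let $k$ be the Matérn-$\nu$ kernel on a standard domain. There are $c,C,\varepsilon_0$, depending only on $\nu$ and $\ell$, such that for $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-C}$,*
$$\max\{cd,\ e^{c\varepsilon^{-2/\nu}}\}\le N^{\rm ran}(\varepsilon,d)\le d\,e^{C\varepsilon^{-2/\nu}},$$
$$d^{\,c\varepsilon^{-2/\nu}}\le N^{\rm det}(\varepsilon,d)\le d^{\,C\varepsilon^{-2/\nu}}.$$

The upper bounds and the deterministic lower bounds follow from Section 3. The randomized lower bounds need a different argument, because the adversary cannot choose a function that vanishes on an unknown random design. We hide the maximizer under a random function that itself belongs to the RKHS.

**Lemma 4.4.** *On a standard domain, the worst-case expected simple regret of every randomized algorithm with $T$ queries is at least:*

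1. *$c$, for any radial kernel, if $T\le cd$ and $d$ is large;*
2. *$cP^{-\nu/2}$, for the Matérn kernel and any integer $P\ge1$, if $d\ge4P^2$ and $T\le c\,2^{P/2}P^{-3/2}$;*
3. *$c\sqrt{d/T}\,(\log d)^{-a}$, for the SE kernel, if $d^4\le T\le d^a$ and $d$ is large.*

*The constants depend only on the kernel and, in part 3, on $a$.*

The proofs are in Appendix B.

**Remark 4.5.** The gain requires accurate observations. Suppose they carry Gaussian noise of variance at least $d^{-a}$, and let $T\le d^a$. Fix $p>2a$. With $\varphi_p$ and the random vertex $v$ of Appendix A.1, put $f_v(x)=\omega_p(\|x\|)\langle\varphi_p(v),\bar x^{\otimes p}\rangle$. Then $f_v(v)\ge\sqrt{a_p}/2$, while $\mathbb E_vf_v(x)^2\le\binom dp^{-1}$ for every $x$. The average KL divergence from the transcript under $f=0$ to that under $f_v$ is thus $O(d^{2a-p})$. By Pinsker's inequality, every algorithm has regret $\Omega(T)$.

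## 5 Computational Cost

The estimators above use nets of size exponential in $d$. For simple regret with the SE kernel on the ball, this cost can be avoided.

**Theorem 5.1.** *For the SE kernel on the unit ball, expected simple regret $\varepsilon$ is attainable with $d\cdot\mathrm{poly}(1/\varepsilon)$ queries and $d^2\,\mathrm{poly}(1/\varepsilon)+\exp(\mathrm{poly}(1/\varepsilon))$ operations. The polynomials depend only on $\ell$. Real arithmetic, elementary functions and Gaussian sampling have unit cost.*

The proof, in Appendix C, shows that $f(x)$ is nearly determined by $\|x\|$ and by $\mathrm{poly}(1/\varepsilon)$ linear functions of $x$. Random gradients reveal these functions. The idea is related to active subspaces (Constantine et al., 2014) and to low-rank tensor approximation schemes (Fernandez de la Vega et al., 2005).

## 6 Conclusion

When the lengthscale is comparable to the diameter, the RKHS assumption alone makes noise-free global optimization possible with a number of queries linear in the dimension. Randomization is necessary for this.

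Some questions remain open. Our matching SE lower bound covers only polynomial horizons $T\ge d^4$, and it loses logarithmic factors. Theorem 5.1 does not cover the cube, other kernels or cumulative regret. The SE estimator also amplifies evaluation errors, and we make no claim about its numerical performance.

## Appendix A. Proof of Theorems 3.1–3.3

We prove the theorems first and the supporting lemmas afterwards.

### A.1 Proof of Theorem 3.1

Let $\varphi_p(x)$ be the tensor $x^{\otimes p}$ with all entries that have a repeated index set to zero. Let $v$ be a uniformly random vertex of the cube, and suppose $d\ge p^2$. Then
$$\|\varphi_p(v)\|^2=\frac{p!}{d^p}\binom dp=\prod_{j<p}\Big(1-\frac jd\Big)\in[1/2,1].\tag{5}$$
Distinct multilinear monomials of $v$ are uncorrelated. So the second moment matrix of $\varphi_p(v)$ has $\binom dp$ equal nonzero eigenvalues. For an orthogonal projection $\Pi$ of rank at most $n$, it follows that
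$$\mathbb E\|\Pi\varphi_p(v)\|^2\le n\|\varphi_p(v)\|^2\Big/\binom dp.\tag{6}$$

**Part 1.** Let $\Pi$ project onto the span of the tensors $\varphi_P(\bar x_t)$ of the design. By (5) and (6), some vertex $v$ has $\|(I-\Pi)\varphi_P(v)\|\ge1/2$. Let $A$ be the unit tensor in this direction. Then $\langle A,\bar x_t^{\otimes P}\rangle=0$ for all $t$, and $\langle A,v^{\otimes P}\rangle\ge1/2$.

In (3), take $A_p=\sqrt{a_p/\tau_P}\,A\otimes v^{\otimes(p-P)}$. The resulting function has norm at most one, vanishes on the design, and satisfies $f(v)\ge\sqrt{\tau_P}/2$.

**Part 2.** Take $P,J$ as in Lemma 3.5, so that $\tau_P\le2\varepsilon^2$ by (2). Splitting the integral that defines $k$ at $s=S$ gives
$$\|k(\cdot,x)-k(\cdot,y)\|^2\le S\|x-y\|^2+2\varepsilon^2.\tag{7}$$
Every point of $\mathcal X$ is within $1/J$ of the origin or of a shell $\{x\in\mathcal X:\|x\|=j/J\}$, where $1\le j\le J$. By (7), it suffices to query the origin and to make $\sigma_n\le C\varepsilon$ on each shell.

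On a shell, (1) writes $k$ as a kernel of rank at most $D=d^{P+1}$ plus a kernel whose diagonal is at most $2\varepsilon^2$. Run MPV on the shell for $K=D\lceil1+\log(1/\varepsilon)\rceil$ steps. The Gram matrix has trace $K$, and its eigenvalues beyond the largest $D$ sum to at most $2\varepsilon^2K$. Its determinant is the product of the successive maximal variances, which are nonincreasing. By the AM–GM inequality, on the shell,
$$\sup\sigma_K^{2K}\le\Big(\frac KD\Big)^D\Big(\frac{2\varepsilon^2K}{K-D}\Big)^{K-D}\le4^K\varepsilon^{2(K-D)}.$$
Hence $\sup\sigma_K\le2e\varepsilon$ there. The total of $1+JK$ points satisfies the stated bound. ∎

### A.2 Proof of Theorem 3.2

Rescale so that $\ell=1$, and translate the center of $U$ to the origin. These operations preserve the RKHS norm. We may assume $n\ge2$. One query gives $g_0=f(0)$.

For $p\ge1$, let $Z_p$ be a $1/(2p)$-net of the unit sphere with at most $(1+4p)^d$ points. Kellogg's (1928) inequality states that a homogeneous polynomial $q$ of degree $p$ satisfies $\sup\|\nabla q\|\le p\sup|q|$ on the unit ball. Consequently,
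$$\sup_{\|z\|\le1}|q(z)|\le2\max_{Z_p}|q|.\tag{8}$$

Let $\kappa_p\le Cpd$ be the number of blocks that Lemma 2.1 requires for $Z_p$, and set
$$b_p=\Big\lfloor\frac{n-1}{2^p(2p+1)\kappa_p}\Big\rfloor.$$
If $b_p=0$, put $\hat g_p=0$, and note that $|g_p|\le1/\sqrt{p!}$ on the unit ball by (9) below. Otherwise, apply Lemma 2.1 with $\gamma=2$ and $b=b_p$ to the statistic of Lemma 3.4. Let $\hat g_p$ be a homogeneous polynomial of degree $p$ that is closest to the resulting estimates in the maximum norm on $Z_p$. Its error on $Z_p$ is at most twice theirs, since $g_p$ is a candidate.

The total number of queries is at most $n$. In both cases, using (8),
$$\mathbb E\sup_{\|z\|\le1}|\hat g_p(z)-g_p(z)|\le\frac{C2^p}{\sqrt{p!\,(b_p+1)}}\le\frac{C^p}{\sqrt{p!}}\sqrt{\frac dn}.$$
Set $\hat f(x)=e^{-\|x\|^2/2}\big(f(0)+\sum_{p\ge1}\hat g_p(x)\big)$. Every $x\in\mathcal X$ has $\|x\|\le\Delta$. By homogeneity, the expected uniform error is at most $\sqrt{d/n}\sum_{p\ge1}(C\Delta)^p/\sqrt{p!}$. Cauchy–Schwarz with weights $2^{-p}$ bounds the sum by $e^{C^2\Delta^2}$. ∎

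### A.3 Proof of Theorem 3.3

Take a $1/J$-net of $\mathcal X$ with at most $(3J)^d$ points. Move each point toward the origin until its norm is a multiple of $1/J$. This gives a $2/J$-net $Z\subset\mathcal X$.

Query the origin. One draw from Lemma 3.5 at each of the $J$ positive radii then defines a random function $W$ on $Z$. Apply Lemma 2.1 with $\gamma=3/2$ and $b=\lceil(5^{P+1}/\varepsilon)^3\rceil$. The expected maximal error on $Z$ is at most $C\varepsilon$.

Define $\hat f(x)$ as the estimate at a nearest point of $Z$. By (7), this adds an error of at most $\sqrt6\,\varepsilon$. The number of queries is $O\big(J\,2^Pb\,d\log(3J)\big)$, which is at most $d\,e^{CS}\varepsilon^{-C}$. ∎

### A.4 Proof of Lemma 3.4

The function $g$ lies in the unit ball of the RKHS of $e^{\langle x,y\rangle}$. Thus $g(x)=\sum_\alpha c_\alpha x^\alpha/\sqrt{\alpha!}$, with $\|g\|_*^2:=\sum_\alpha c_\alpha^2\le1$. This norm is invariant under rotations, and
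$$|g_q(x)|\le\|g_q\|_*\|x\|^q/\sqrt{q!}.\tag{9}$$

**Complex values from real queries.** Let $\zeta\in\mathbb C^d\setminus\{0\}$ and $\eta\in(0,1]$. For $t_j=2\pi j/(2p+1)$, query the points $x_j=\eta\,\mathrm{Re}(e^{it_j}\zeta)/\|\zeta\|$, and form
$$Y=\Big(\frac{2\|\zeta\|}\eta\Big)^p\frac1{2p+1}\sum_{j=0}^{2p}g(x_j)e^{-ipt_j}.$$
Along this ellipse, $g_q$ is a trigonometric polynomial of degree at most $q$. So the terms with $q<p$ contribute zero to $Y$, and $g_p$ contributes exactly $g_p(\zeta)$. By (9) and Cauchy–Schwarz, $|\sum_{q>p}g_q(x_j)|\le\eta^{p+1}$. Hence
$$|Y-g_p(\zeta)|\le(2\|\zeta\|)^p\eta.\tag{10}$$

**The statistic.** Let $\zeta$ be a standard complex Gaussian vector, so that $\mathbb E[\zeta^\alpha\bar\zeta^\beta]=\alpha!\,\mathbf 1\{\alpha=\beta\}$. Choose $\eta$, as a function of $\zeta$, so that the queries lie in the prescribed neighborhood and the right side of (10) is at most $1/n$. Define
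$$W_p(z)=\mathrm{Re}\big[Y\,(z\cdot\bar\zeta)^p\big]/p!.$$

By rotation invariance, we may take $z=e_1$. Orthogonality of the monomials gives
$$\mathbb E\frac{g_p(\zeta)\bar\zeta_1^p}{p!}=g_p(e_1),$$
$$\mathbb E\Big|\frac{g_p(\zeta)\bar\zeta_1^p}{p!}\Big|^2=\frac1{p!^2}\sum_{|\alpha|=p}c_\alpha^2\frac{(\alpha_1+p)!}{\alpha_1!}\le\frac{(2p)!}{p!^3}\le\frac{4^p}{p!}.$$
Replacing $g_p(\zeta)$ by $Y$ changes this variable by at most $1/(n\sqrt{p!})$ in $L_2$. Both claims follow. ∎

### A.5 Proof of Lemma 3.5

Let $F(y)=f(ry)$ on the unit sphere. By (1), $F$ has norm at most one in the RKHS of $\sum_qa_q(r)\langle y,y'\rangle^q$. By (2), $\sum_{q>P}a_q(r)\le2\varepsilon^2$.

#### The ball

We use standard facts about spherical harmonics (Dai and Xu, 2013). The spaces $H_p$ of harmonics of degree $p$ are irreducible, pairwise inequivalent representations of the orthogonal group. Their dimensions $N_p$ are nondecreasing and at most $(d)_p/p!$, where $(\cdot)_p$ is the rising factorial. Each kernel $\langle y,y'\rangle^q$ is a convex combination of the reproducing kernels of $H_0,\dots,H_q$, normalized to have unit diagonal.

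Our kernel therefore has eigenvalue $b_p/N_p$ on $H_p$, where $b_p\ge0$, $\sum_pb_p=1$ and $\sum_{p>P}b_p\le2\varepsilon^2$. Write $F=\sum_pF_p$ with $F_p\in H_p$. The Mercer representation gives
$$\Big\|\sum_{q\ge p}F_q\Big\|_{L_2}^2\le\frac1{N_p},\qquad\Big\|\sum_{q>P}F_q\Big\|_\infty\le\sqrt2\,\varepsilon.\tag{11}$$

Draw a uniformly random orthonormal pair $(u,v)$, and put $\zeta=u+iv$. With $t_j=2\pi j/(2P+1)$, define, for $0\le p\le P$,
$$Y_p(F)=\frac1{2P+1}\sum_{j=0}^{2P}F(u\cos t_j+v\sin t_j)e^{-ipt_j}.$$
This functional annihilates polynomials of degree below $p$. Each query point is uniform on the sphere, so Jensen's inequality and (11) give $\mathbb E|Y_p(F)|^2\le1/N_p$.

Since $\zeta\cdot\zeta=0$, the function $\psi(y)=(y\cdot\zeta)^p$ belongs to the complexification of $H_p$. The bounded operator $F\mapsto\mathbb E[Y_p(F)\psi]$ commutes with rotations. By Schur's lemma, it is a multiple of the projection onto $H_p$. Its trace on $H_p$ is $\mathbb EY_p(\psi)=1$, because $\psi(u\cos t+v\sin t)=e^{ipt}$. The multiple is therefore $1/N_p$, and
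$$W_p(y)=N_pY_p(F)(y\cdot\zeta)^p$$
has mean $F_p(y)$.

The variable $|y\cdot\zeta|^2$ has law $\mathrm{Beta}(1,d/2-1)$, with $j$-th moment $j!/(d/2)_j$. Hence
$$\|(y\cdot\zeta)^p\|_{L_6}^2=\Big(\frac{(3p)!}{(d/2)_{3p}}\Big)^{1/3}\le\frac{3^pp!}{(d/2)_p}\le\frac{6^p}{N_p}.$$
Hölder's inequality gives $\|W_p(y)\|_{L_{3/2}}\le6^{p/2}$. Take $W(ry)=\mathrm{Re}\sum_{p\le P}W_p(y)$. Its bias is bounded by (11).

#### The cube

We can query $F(w/\sqrt d)$ for every $w\in\{\pm1\}^d$. Let $\hat F(I)$, for $I\subset[d]$, be the Walsh coefficients of this function, and write $w_I=\prod_{i\in I}w_i$. A target $ry$ in the cube has $\|y\|_\infty^2\le J^2/d$. The assumption on $d$ lets us assume $d\ge P^4J^2/\varepsilon^2$.

**Eigenvalues.** The kernel $(\langle w,w'\rangle/d)^q$ has eigenfunctions $w_I$. For $|I|=j$, the eigenvalue is
$$\lambda_{q,j}=\mathbb E\Big[\Big(\frac1d\sum_iw_i\Big)^qw_I\Big]=\pi_{q,j}\Big/\binom dj.$$
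Here $\pi_{q,j}$ is the probability that simple random walk on the hypercube is at distance $j$ from its start after $q$ steps. For $p\le P$, we claim that
$$\lambda_{q,j}\le(p/d)^p\quad(j\ge p\ge1),\qquad\pi_{q,p}\le\frac{(p+1)(2p+1)}d\quad(q>p).\tag{12}$$

If $j\le d-p$, the first bound follows from $\binom dj\ge(d/p)^p$. If $j>d-p$, the eigenvalue vanishes unless $q\ge j\ge2p$. It is then at most $\mathbb E(d^{-1}\sum_iw_i)^{2p}\le(2p-1)!!/d^p\le(p/d)^p$.

For the second bound, a walk that ends at distance $p$ must step toward its start in one of its last $p+1$ steps. It does so from a distance of at most $2p+1$. A union bound proves the claim.

**Bias.** Put $M_p(y)=d^{p/2}\sum_{|I|=p}\hat F(I)y_I$. Write $F(y)=\sum_q\sqrt{a_q(r)}\langle A_q,y^{\otimes q}\rangle$ with $\sum_q\|A_q\|^2\le1$.

The terms with $q<p$ contribute nothing to $M_p(y)$, and the term $q=p$ contributes $\sqrt{a_p(r)}\langle A_p,\varphi_p(y)\rangle$. For the sum of the terms with $q>p$, the squared Walsh coefficients at level $p$ total at most $\sup_{q>p}\lambda_{q,p}$. Since $\sum_{|I|=p}y_I^2\le1/p!$, equations (5) and (12) bound the contribution of these terms by $C(p+1)/\sqrt d$.

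Finally, $\|y^{\otimes p}-\varphi_p(y)\|^2\le\binom p2\|y\|_\infty^2$. Therefore
$$\Big|F(y)-\sum_{p\le P}M_p(y)\Big|\le\sqrt2\,\varepsilon+CP^2J/\sqrt d\le C\varepsilon.$$

**The statistic.** Let $w$ be uniform, and set $W_0=F(w/\sqrt d)$. For $1\le p\le P$, draw an independent uniform coloring $\chi:[d]\to[p]$. Using $2^p$ queries, compute
$$Y_p=2^{-p}\sum_{t\in\{\pm1\}^p}t_1\cdots t_p\,F\big((w_it_{\chi(i)})_{i\le d}/\sqrt d\big).$$
This is the sum of $\hat F(I)w_I$ over the sets $I$ that contain an odd number of elements of each color. All these sets have $|I|\ge p$, so (12) gives $\mathbb EY_p^2\le(p/d)^p$.

Let $\Gamma_p(y)=d^{p/2}\prod_{l=1}^p\sum_{\chi(i)=l}y_iw_i$. This is $d^{p/2}$ times the sum of $y_Iw_I$ over the sets with exactly one element of each color. A given set of size $p$ has this property with probability $p!/p^p$. So $W_p(y)=(p^p/p!)Y_p\Gamma_p(y)$ has mean $M_p(y)$.

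Given $\chi$, the $p$ sums in $\Gamma_p$ are independent Rademacher sums whose variances add up to one. The sixth moment of each is at most $15$ times the cube of its variance. By AM–GM, $\|\Gamma_p(y)\|_{L_6}^2\le(3d/p)^p$. Hölder's inequality now gives $\|W_p(y)\|_{L_{3/2}}\le e^p3^{p/2}\le5^p$. Take $W(ry)=\sum_{p\le P}W_p(y)$. ∎

### A.6 Proof of Lemma 2.1

Fix $z$. By symmetrization and Jensen's inequality,
$$\mathbb E\Big|\sum_{i\le b}(W_i-\mathbb EW)\Big|^\gamma\le2^\gamma\,\mathbb E\Big(\sum_{i\le b}W_i^2\Big)^{\gamma/2}\le2^\gamma bM^\gamma.$$
Put $x=8Mb^{1/\gamma-1}$. For $t\ge1$, a block average errs by more than $tx$ with probability at most $1/(4t)$. The median does so with probability at most $2^\kappa(4t)^{-\kappa/2}=t^{-\kappa/2}$. By a union bound, the maximal error exceeds $etx$ with probability at most $t^{-2}$. Its mean is therefore at most $2ex$. ∎

## Appendix B. Proof of Theorems 4.1–4.3

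### B.1 Proof of the Theorems

Run a deterministic algorithm on $f=0$ for $T\le\frac12\binom dP$ rounds, where $d\ge P^2$. Theorem 3.1 supplies a function that vanishes at all its queries and has maximum at least $\sqrt{\tau_P}/2$. The algorithm makes the same queries on this function, so
$$\text{each round has regret at least }\sqrt{\tau_P}/2.\tag{13}$$

**Theorem 4.1.** The function $f$ is $(1/\ell)$-Lipschitz. Each query in epoch $j+1$ therefore loses at most $2\sup_{\mathcal X}|\hat f_j-f|+2/n_j$. By Theorem 3.2, applied conditionally on the past, that epoch has expected regret at most $Ce^{C\Delta^2}\sqrt{d\,2^j}$. The first epoch loses at most $4$. Summing over the epochs that begin by time $T$ proves part 1.

Cumulative regret is at least $T$ times simple regret. So part 2 follows from Lemma 4.4(3), and from (13) with $P=\lfloor a\rfloor+1$.

**Theorem 4.2.** Fix $\varepsilon$. For large $d$, exploring and then committing gives
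$$R^{\rm ran}\le C_\varepsilon d+C\varepsilon T,\qquad R^{\rm det}\le d^{C_\varepsilon}+C\varepsilon T,$$
by Theorems 3.3 and 3.1. This proves both sufficient conditions. Lemma 4.4(1) gives $R^{\rm ran}\ge c\min\{T,d\}$. Equation (13) gives $R^{\rm det}\ge c_aT$ along any subsequence with $T\le d^a$. This proves both necessary conditions.

**Theorem 4.3.** For the upper bounds, apply Theorems 3.3 and 3.1 with accuracy $c\varepsilon$ and $S=C\varepsilon^{-2/\nu}$. Then query a maximizer of the estimate.

For the lower bounds, take $P=\lfloor c\varepsilon^{-2/\nu}\rfloor$ with $c$ small. Parts 1 and 2 of Lemma 4.4 give the bound on $N^{\rm ran}$. Equations (4) and (13) give $N^{\rm det}>\frac12\binom dP\ge\frac12d^{P/2}$. ∎

### B.2 Proof of Lemma 4.4

We fix the algorithm's random seed and draw $f$ at random. It suffices to show that, with probability at least $1/2$, both $\|f\|\le1$ and the simple regret is large.

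In each construction, $f$ is linear in a vector $\theta=u+G$, where $G$ is standard Gaussian. Function values are thus determined by linear measurements of $\theta$. After Gram–Schmidt orthogonalization, the measurements are $y_t=\langle e_t,\theta\rangle$, where the $e_t$ are orthonormal and $e_t$ depends only on $y_1,\dots,y_{t-1}$. For a redundant measurement, set $e_t=0$ and let $y_t$ be an independent standard Gaussian.

Let $\Pi_t$ project onto the span of $e_1,\dots,e_t$, and let $P_0$ be the law of the answers when $u=0$. Given $u$ and the past, $y_t\sim N(\langle e_t,u\rangle,1)$. The first $t$ answers therefore have density
$$L_u=\exp\Big(\sum_{s\le t}y_s\langle e_s,u\rangle-\tfrac12\|\Pi_tu\|^2\Big)$$
with respect to $P_0$. In particular,
$$L_uL_{u'}=L_{u+u'}\,e^{\langle\Pi_tu,\Pi_tu'\rangle}.\tag{14}$$

#### Part 1

Take $u=0$ in $\mathbb R^d$ and $f(x)=\omega_1(\|x\|)\langle\theta,\bar x\rangle/(2\sqrt d)$. With probability tending to one, $\|f\|\le1$ and $f(\mathrm{sign}(\theta)/\sqrt d)\ge\sqrt{a_1}/4$.

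Also, $f(x_t)\le\|\Pi_T\theta\|/(2\sqrt d)$ and $\mathbb E\|\Pi_T\theta\|^2\le T$. If $T\le a_1d/160$, Markov's inequality shows that all observed values are at most $\sqrt{a_1}/8$ with probability at least $0.9$.

#### Part 2

Let $q$ range over $P+1,\dots,2P$, and put $\alpha=\sum_qa_{2q}$. By (4), $\alpha\ge c_1\tau_{2P}$ for a constant $c_1\in(0,1]$. Let $G_q$ be independent standard Gaussian vectors in the spaces of symmetric tensors of order $2q$. These spaces have dimensions $m_q=\binom{d+2q-1}{2q}$.

Let $v$ be a random vertex of the cube, and let $\psi_q$ be the symmetrization of $\varphi_q(v)\otimes\varphi_q(v)$. With $\delta=\sqrt{c_1}/400$, define $f$ by (3), with nonzero coefficients
$$A_{2q}=\sqrt{\frac{a_{2q}}\alpha}\Big(\frac{\psi_q}2+\frac{\delta G_q}{\sqrt{m_q}}\Big).$$
This fits the measurement model with $u=\big(\sqrt{m_q}\,\psi_q/(2\delta)\big)_q$. At each query, we reveal all $P$ numbers $\langle\theta_q,\bar x_t^{\otimes2q}\rangle$. Let $\Pi$ be the projection after $T$ queries.

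**The queries see little of $u$.** Let $B_q$ be the projection of $\varphi_q(v)$ onto the span of the tensors $\varphi_q(\bar x_t)$. The tensors $B_q\otimes B_q$ and $\psi_q$ have the same inner product with every $\bar x_t^{\otimes2q}$. Hence
$$\|\Pi u\|^2\le\sum_qm_q\|B_q\|^4/(4\delta^2).$$

Under $P_0$, the queries are independent of $v$. By (6), with probability at least $0.9$, we have $\|B_q\|^2\le10PT/\binom dq$ for all $q$. Since $d\ge q^2$, equation (5) gives
$$m_q\Big/\binom dq^2\le4e^4\Big/\binom{2q}q\le4e^42^{-q}.$$
On this event, $\|\Pi u\|^2\le CP^3T^22^{-P}\le1/100$.

To transfer this to the true law, stop just before the first measurement that would raise $\|\Pi_tu\|$ above $1/10$. For each $v$, the stopped transcript determines whether $\|\Pi u\|>1/10$. Its two laws have KL divergence at most $1/200$. By Pinsker's inequality, $\|\Pi u\|\le1/10$ has probability at least $0.85$ under the true law.

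**The regret.** By Markov's inequality, the Gaussian parts of the coefficients have total norm at most $10\delta$ with probability at least $0.99$. Then $\|f\|\le1$, and these parts change $f$ by at most $10\delta\sqrt{\tau_{2P}}\le\sqrt\alpha/40$ at any point.

By (5), the planted part is at least $\sqrt\alpha/8$ at $v$. If $\|\Pi u\|\le1/10$, it is at most $\delta\sqrt{\tau_{2P}}/10\le\sqrt\alpha/40$ at every query. The simple regret is thus at least $\sqrt\alpha/20\ge cP^{-\nu/2}$.

#### Part 3

Put $q=\lfloor a\rfloor+1$, $D=\lfloor d/q\rfloor$ and $m_0=T(\log d)^{q+1}$. For large $d$, there is an integer $p\in[5,q]$ with $D^{p-1}\le m_0<D^p$. Set $d_1=\dots=d_{p-1}=D$ and $d_p=\lceil m_0/D^{p-1}\rceil$. Then $m=\prod_jd_j$ lies in $[m_0,2m_0]$.

Draw independent uniform vectors $v_j\in\{\pm d_j^{-1/2}\}^{d_j}$, and let
$$\Phi_v=v_1\otimes\dots\otimes v_p,\qquad\theta=\lambda\Phi_v+G\in\mathbb R^m,\qquad\lambda^2=KD.$$
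The constant $K\ge1$ is chosen below. Define $r=(4K)^{-3}$, $\alpha=r^{2/3}/4$ and $x_0=\alpha/(2K)$. We use two lemmas, proved in Appendix B.3.

**Lemma B.1.** *For large $D$, every $j$, and every event $A$ determined by the first $t$ answers,*
$$\mathbb P\big(A,\ \|\Pi_t\Phi_v\|^2\le x_0\mid v_j\big)\le3\sqrt{P_0(A)}+e^{-\alpha D/8}.$$

**Lemma B.2.** *For each orthogonal projection $\Pi$ of rank at most $T$, there are sets $B_j(\Pi)$, each of probability at most $2m^{-4}$ under the law of $v_j$, with the following property. If $v_j\notin B_j(\Pi)$ for all $j$, then*
$$\|\Pi\Phi_v\|^2\le(10\log m)^p(2T/m+p/D).$$

The last bound is $O(1/\log d)$, so it is below $x_0$ for large $d$. At the first time $t$ with $\|\Pi_t\Phi_v\|^2>x_0$, some $v_j$ must therefore lie in $B_j(\Pi_t)$. For each value of $v_j$, this event is determined by the first $t-1$ answers. Apply Lemma B.1 at time $t-1$, average over $v_j$ using Jensen's inequality, and sum over $t$ and $j$. This gives
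$$\mathbb P\big(\|\Pi_T\Phi_v\|^2>x_0\big)\le pT\big(3\sqrt2\,m^{-2}+e^{-\alpha D/8}\big)\to0.\tag{15}$$

**The objective.** Take $p$ disjoint blocks of $D$ coordinates. In block $j$, choose $d_j$ disjoint groups of size $\lfloor D/d_j\rfloor$. Let $J_jx\in\mathbb R^{d_j}$ list the group sums of $x$, divided by the square root of the group size. Each $J_j$ is a contraction. Put $\Psi(x)=J_1x\otimes\dots\otimes J_px$ and
$$f(x)=\frac{\ell^{-p}}{2\sqrt{p!\,m}}\,e^{-\|x\|^2/(2\ell^2)}\langle\theta,\Psi(x)\rangle.$$
By (3), $\|f\|\le\|\theta\|/(2\sqrt m)$, which is at most one with probability tending to one.

With probability tending to one, we also have $|\langle G,z_1\otimes\dots\otimes z_p\rangle|\le C_1\sqrt D$ for all unit vectors $z_j$, where $C_1$ depends only on $q$. This follows from a union bound over $1/(2p)$-nets of the $p$ spheres. By (15), with probability tending to one, every query then satisfies
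$$|\langle\theta,\Psi(x_t)\rangle|\le\lambda\sqrt{x_0}+C_1\sqrt D\le(1+C_1)\sqrt D.$$

Let $x^v$ have entries $\pm d^{-1/2}$ on each group, with the sign of the corresponding entry of $v_j$, and zeros elsewhere. This point lies in the cube, and $J_jx^v=c_jv_j$ with $c_j^2\ge1/(4q)$. Hence
$$\langle\theta,\Psi(x^v)\rangle\ge\big((4q)^{-q/2}\sqrt K-C_1\big)\sqrt D.$$
The exponential factor in $f$ lies in $[e^{-1/(2\ell^2)},1]$. For $K$ large in terms of $q$ and $\ell$, the simple regret is therefore at least
$$c\sqrt{D/m}\ge c'\sqrt{d/T}\,(\log d)^{-(q+1)/2}.$$
Since $(q+1)/2\le a$, the claim follows. ∎

### B.3 Proof of Auxiliary Lemmas

**Proof of Lemma B.1.** Let $\pi$ be the law of $v$ given $v_j$. Let $\beta$ be the probability to be bounded. We may assume $\beta\ge\eta:=e^{-\alpha D/8}$.

For two copies $v,v'$, put $\rho=\langle\Phi_v,\Phi_{v'}\rangle$. At least three factors of dimension $D$ remain random under $\pi$. Under $\pi\otimes\pi$, their overlaps $R_1,R_2,R_3$ are independent averages of $D$ signs, so $\mathbb Ee^{DR_i^2/4}\le\sqrt2$. Since $|\rho|^{2/3}\le R_1^2+R_2^2+R_3^2$,
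$$\mathbb E_{\pi\otimes\pi}e^{D|\rho|^{2/3}/4}\le3,\qquad(\pi\otimes\pi)(|\rho|>r)\le3e^{-\alpha D}.\tag{16}$$

Define
$$\tilde L_v=\beta^{-1}L_{\lambda\Phi_v}\mathbf 1_A\mathbf 1\{\|\Pi_t\Phi_v\|^2\le x_0\},\qquad\bar L=\mathbb E_\pi\tilde L_v.$$
Consider two probability laws for $(v,v',y)$, specified by their densities with respect to $\pi\otimes\pi\otimes P_0$. The law $Q$ has density $\tilde L_v\tilde L_{v'}/\bar L$, and the law $Q'$ has density $L_{\lambda(\Phi_v+\Phi_{v'})}$.

Under $Q$, the transcript $y$ has density $\bar L$, which is supported on $A$. Hence $\mathbb E_Q\log\bar L\ge\log(1/P_0(A))$. Moreover, $v$ and $v'$ are independent and identically distributed given $y$, so
$$\mathbb E_Q\langle\Pi_t\Phi_v,\Pi_t\Phi_{v'}\rangle=\mathbb E_Q\big\|\Pi_t\mathbb E_Q[\Phi_v\mid y]\big\|^2\le\mathbb E_Q\big\|\mathbb E_Q[\Phi_v\mid y]\big\|^2=\mathbb E_Q\rho.$$
Together with (14), these facts give
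$$\mathrm{KL}(Q\|Q')\le\log\frac{P_0(A)}{\beta^2}+\lambda^2\mathbb E_Q\rho<\infty.\tag{17}$$

We now bound the last term. If $|\rho|\le r$, then $\lambda^2\rho\le D|\rho|^{2/3}/4$. The pair $(v,v')$ has law $\pi\otimes\pi$ under $Q'$. So the variational inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^h$, combined with (16), gives
$$\lambda^2\mathbb E_Q[\rho\mathbf 1\{|\rho|\le r\}]\le\mathrm{KL}(Q\|Q')+\log3.$$

For large overlaps, use $Q(\bar L\le\eta)\le\eta$ together with (14) and (16):
$$Q(|\rho|>r)\le\eta+\eta^{-1}\beta^{-2}e^{\lambda^2x_0}\cdot3e^{-\alpha D}\le4\eta.$$
Here we used $\lambda^2x_0=\alpha D/2$. For large $D$, we have $4\lambda^2\eta\le1$. Substituting both bounds into (17) and canceling the divergence gives $\beta^2\le3e\,P_0(A)$. ∎

**Proof of Lemma B.2.** Assume $\Pi\ne0$. Let $A_0=\Pi$, and let $A_j$ be the partial trace of $A_{j-1}$ over factor $j$, divided by $d_j$. Then $0\preceq A_j\preceq I$, and $A_p$ is a scalar at most $T/m$.

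Fix $j$, and let $(\mathrm e_i)$ be the standard basis of $\mathbb R^{d_j}$. Put
$$M=A_j+\frac{\|A_{j-1}\|}{d_j}I,\qquad C_i=d_j^{-1/2}A_{j-1}^{1/2}(\mathrm e_i\otimes I)M^{-1/2}.$$
Then
$$\sum_iC_i^\top C_i=M^{-1/2}A_jM^{-1/2}\preceq I,\qquad\sum_iC_iC_i^\top\preceq A_{j-1}/\|A_{j-1}\|\preceq I.$$

For $n_1\times n_2$ matrices satisfying these two bounds, and independent uniform signs $w_i$, Theorem 1.5 of Tropp (2012) states that $\mathbb P(\|\sum_iw_iC_i\|^2\ge L)\le(n_1+n_2)e^{-L/2}$. Take $L=10\log m$ and $w=\sqrt{d_j}\,v_j$. Outside a set $B_j(\Pi)$ of probability at most $2m^{-4}$,
$$(v_j\otimes I)^\top A_{j-1}(v_j\otimes I)\preceq LM.$$
For $j<p$, we have $M\preceq A_j+I/D$. For $j=p$, we have $M\le2A_p$, because $\|A_{p-1}\|\le\operatorname{tr}A_{p-1}$. Applying these inequalities for $j=1,\dots,p$ in turn proves the lemma. ∎

## Appendix C. Proof of Theorem 5.1

Rescale so that $\ell=1$ and $\mathcal X$ is a ball of radius $\Delta$. Constants may depend on $\Delta$. We use the notation of Appendix A.4. By (9), there is $P=O(\log(1/\varepsilon))$ such that $q=\sum_{p\le P}g_p$ is within $\varepsilon$ of $g$ on $\mathcal X$.

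**Sampling gradients.** By (10), $O(P^2)$ queries evaluate $q$ at any complex point to any prescribed accuracy. Also,
$$\partial_jq(\zeta)=\frac1{P+1}\sum_{\omega^{P+1}=1}\omega^{-1}q(\zeta+\omega e_j).$$
So $O(dP^3)$ queries and $O(d^2P^3)$ operations give $\nabla q(\zeta)$ to Euclidean accuracy $\varepsilon$.

Let $\zeta$ be standard complex Gaussian, and put $\xi=\nabla q(\zeta)$ and $M=\mathbb E\xi\xi^*$. For real $u$, we have $u^\top Mu=\|\partial_uq\|_*^2$. Moreover, $\mathbb E\|\xi\|^2=\sum_{p\le P}p\|g_p\|_*^2\le P$.

Gaussian hypercontractivity states that $\mathbb EX^4\le9^P(\mathbb EX^2)^2$ for real polynomials $X$ of degree at most $P$ in Gaussian variables (O'Donnell, 2014). Apply it to the real and imaginary parts of each coordinate of $\xi$. Minkowski's inequality then gives $\mathbb E\|\xi\|^4\le9^PP^2$.

Take $n=\lceil9^PP^2\varepsilon^{-4}\rceil=\mathrm{poly}(1/\varepsilon)$ independent gradients $\xi_i$. Their empirical second moment $\hat M$ satisfies $\mathbb E\|\hat M-M\|_F\le\varepsilon^2$.

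**Reducing the dimension.** Let $V\subset\mathbb R^d$ be the span of the real and imaginary parts of the computed approximations to the $\xi_i$. Every unit vector $u\perp V$ has $u^\top\hat Mu\le\varepsilon^2$. Therefore
$$\mathbb E\sup_{u\perp V,\ \|u\|=1}\|\partial_uq\|_*\le\sqrt2\,\varepsilon.$$

Let $V'$ be $V$ with one orthogonal direction added, or $\mathbb R^d$ if $V=\mathbb R^d$. Every $x\in\mathcal X$ has a counterpart $x'\in V'$ with the same norm and the same projection onto $V$. The segment joining them lies in $\mathcal X$ and is orthogonal to $V$. Since $|\partial_uq|\le e^{\Delta^2/2}\|\partial_uq\|_*$ on $\mathcal X$,
$$\mathbb E\Big[\max_{\mathcal X}f-\max_{\mathcal X\cap V'}f\Big]\le C\varepsilon.$$

**Searching the subspace.** The restriction of $f$ to $V'$ has SE norm at most one. Let $Z$ be an $\varepsilon$-net of $\mathcal X\cap V'$ with $\log|Z|=\mathrm{poly}(1/\varepsilon)$. Apply Lemma 3.4 inside $V'$, with its parameter $n$ equal to $\lceil1/\varepsilon\rceil$. The statistic
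$$e^{-\|x\|^2/2}\Big(f(0)+\sum_{p=1}^P\|x\|^pW_p(\bar x)\Big)$$
estimates $f(x)$ with bias $O(\varepsilon)$ and has $L_2$ norm $O(1)$. Lemma 2.1 with $b=\lceil\varepsilon^{-2}\rceil$ then estimates $f$ on $Z$ with expected maximal error $O(\varepsilon)$. Query the point with the largest estimate.

This last stage uses $\mathrm{poly}(1/\varepsilon)$ queries and $d\,\mathrm{poly}(1/\varepsilon)+\exp(\mathrm{poly}(1/\varepsilon))$ operations. The expected simple regret is at most $C\varepsilon$, and rescaling $\varepsilon$ completes the proof. ∎
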